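# Minimax Estimation of the Derivative of the Regression Function Using Rounded Gaussian Repeated-Measurements Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated measurements are recorded on a discrete scale, but the theory of derivative estimation treats them as real numbers. Let $m$ subjects have responses $g(x_i)+\epsilon_s(x_i)$, where the $\epsilon_s$ are independent stationary Gaussian processes whose spectral density is of exact order $(1+|\omega|)^{-1-2H}$, with $H>0$ not an integer. Suppose that the responses are rounded to a fixed grid, or reduced to ordered categories with known thresholds. For $g$ with $r$ bounded derivatives and $1\le p<r$, we show that, whatever the design, the minimax mean squared error for $g^{(p)}(x)$ is at least of order

$$m^{-2(r-p)/(2r-H)}\quad(H<1),\qquad\qquad (m\log m)^{-2(r-p)/(2r-1)}\quad(H>1).$$

Both rates are attained when the design is dense enough and the covariance is known. For $p=1$ and $r=3$, rounding therefore changes the Ornstein–Uhlenbeck rate $m^{-4/5}$ of Holiday and Hart (1987) to $m^{-8/11}$. For $H>1$ it changes their rate $m^{-1}$ to $(m\log m)^{-4/5}$. The logarithm comes from subjects whose curves are nearly tangent to a threshold.

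## 1. Introduction

Holiday and Hart (1987) showed that the accuracy of a kernel estimator of a derivative depends on how the within-subject correlation behaves at the origin. With $m$ subjects, the mean squared error (MSE) for a first derivative has order $m^{-4/5}$ if the correlation function is peaked, and order $m^{-1}$ if it is smooth. Differentiation magnifies small errors. One should therefore ask whether these conclusions survive the rounding of the measurements and, if not, how much a better estimator can recover.

The responses follow the model

$$Y_s(x_i)=g(x_i)+\epsilon_s(x_i),\qquad s=1,\dots,m,\quad i=1,\dots,n, \tag{1.1}$$

with fixed design points $x_i$ in $[0,1]$. The $\epsilon_s$ are independent copies of a centered stationary Gaussian process $\epsilon$ on the real line, with covariance

$$\sigma^2\gamma(t)=\int e^{it\omega}f(\omega)\,d\omega,\qquad c\le (1+|\omega|)^{1+2H}f(\omega)\le C, \tag{1.2}$$

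where $c>0$ and $H>0$ is not an integer. The Ornstein–Uhlenbeck correlation has $H=1/2$. The Matérn correlations supply every other value, and $\gamma$ is twice differentiable exactly when $H>1$.

The responses themselves are not observed. There is a known, nonempty set $\mathcal A$ of *thresholds*, any two of which are at least $\Delta>0$ apart. For each $a\in\mathcal A$ we learn whether $Y_s(x_i)>a$. We call such data *rounded*. Ordinary rounding corresponds to $\mathcal A=\Delta(\mathbb Z+\frac12)$, and binary data to a single threshold.

Fix $x\in(0,1)$, integers $1\le p<r$, and $L>0$. Define

$$\mathcal G=\{g\in C^r[0,1]:\ |g^{(j)}|\le L,\ 0\le j\le r\},\qquad R_{mn}=\inf_T\ \sup_{g\in\mathcal G}E[T-g^{(p)}(x)]^2 .$$

The infimum is over all estimators based on the rounded data, with $\sigma$ and $\gamma$ known. Our main goal is to prove that $R_{mn}$ is at least of order

$$\psi_m=h_m^{2(r-p)},\qquad h_m=\begin{cases}m^{-1/(2r-H)},&H<1,\\ (m\log m)^{-1/(2r-1)},&H>1,\end{cases} \tag{1.3}$$

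for every design, and that it has exactly the order $\psi_m+n^{-2(r-p)}$ for equally spaced designs. In particular, however large $H$ is, no derivative can be estimated with maximum MSE of order $1/m$.

The logarithm has an informal explanation. A change of $g$ inside a window of width $h$ is seen only in subjects who meet a threshold there. For smooth curves these form a fraction of order $h$. A crossing with slope $z$ carries information proportional to $z^{-2}$, while slopes at crossings have density proportional to $|z|$ near zero. The resulting integral diverges logarithmically.

Section 3 contains the main work, an upper bound on the information in the entire rounded record of one subject. Section 4 constructs matching estimators and proves the minimax theorem. Section 5 discusses $p=1$ and $p=2$. Throughout, $c$, $C$ and $h_0$ denote positive constants that may depend on $f,H,\mathcal A,x,p,r,L$ and on the constants in the assumptions. They do not otherwise depend on $m$, $n$, $g$, the design, or the quantities $h$ and $\delta$ below.

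## 2. Recent Developments

Hart and Wehrly (1986) studied kernel estimation of $g$ in model (1.1). Derivatives were treated next, using the estimator of Gasser and Müller (1984), abbreviated GM. We quote two results for comparison. Both concern unrounded data.

**Theorem (2.1) – Holiday and Hart (1987).** Let $g^{(3)}$ exist, and let $\gamma$ be Lipschitz with one-sided derivatives of order two at the origin. Under the regularity conditions of their Theorem 4.3, the leading terms of the MSE of the GM estimator of $g'(x)$ with bandwidth $h$ are

$$v_1/(mh)+v_2/m+b_1h^4 .$$

The constant $v_1$ is proportional to $\gamma'(0+)$, and so vanishes for smooth $\gamma$.

Benhenni and Degras (2014) obtained corresponding expansions for local polynomials. Minimax rates for $g$ itself are due to Cai and Yuan (2011) and Berger, Hermann and Holzmann (2023). The closest result for derivatives is the following, stated in one dimension.

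**Theorem (2.2) – Berger and Holzmann (2025).** Let $g$ lie in a Hölder ball of order $r>p$, and let the error paths have Hölder norm of order $b$ with bounded second moment. Add independent normal measurement errors, and let the design be regular and sufficiently dense. The minimax expected supremum-norm error for $g^{(p)}$, over all such functions and processes, is of order $m^{-1/2}$ if $b>p$. It is $m^{-(r-p)/(2(r-b))+o(1)}$ if $b<p$.

Lower bounds for unrounded data remain true after rounding, but the squares of these rates, with $b=H$, fall short of (1.3) by a power of $m$. Our result shows that rounding cannot be treated as one more independent measurement error.

The effect of a threshold on a *covariance* is classical. The arcsine law of Van Vleck and Middleton (1966) shows that clipping turns a smooth correlation into a peaked one, and it suggests the powers of $m$ in (1.3). Kedem (1980) develops inference from clipped series. Delattre and Jacod (1997) study rounded diffusions, and Hall, Müller and Yao (2008) use latent Gaussian processes for sparse discrete longitudinal data.

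A covariance calculation says nothing about nonlinear estimators, and the likelihood here is a Gaussian probability of a rectangle in $n$ dimensions. For one-bit data with correlated noise, Schlüter, Dörpinghaus and Fettweis (2018) bound the Fisher information from below. A minimax lower bound needs the opposite inequality, uniformly in $n$. We know of no earlier such inequality of the correct order, nor of an earlier appearance of the logarithm in (1.3).

We use standard facts about Gaussian processes (Bogachev, 1998), Le Cam's two-point method (Tsybakov, 2009, Ch. 2), and his idea of a one-step correction to a preliminary estimator.

## 3. A Hellinger Bound for One Subject

In this section we compare the laws of one rounded record under $g=0$ and under a narrow bump. Given the record, the bump can be replaced by a much wider function that pushes every observation at least as far into its recorded category. The effect of the wider function is then controlled by the Cameron–Martin formula. We first collect the tools.

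Put $d=\lfloor H\rfloor$ and $\beta=H-d\in(0,1)$. By (1.2), the paths of $\epsilon$ are $d$ times continuously differentiable and $E[\epsilon^{(d)}(t)-\epsilon^{(d)}(t')]^2\le C|t-t'|^{2\beta}$. The vector $\xi$ with components $\xi_j=\epsilon^{(j)}(x)$, $0\le j\le d$, is nonsingular because $f>0$. Dudley's entropy bound gives

$$E\,\mathrm{osc}(\rho)\le C\rho^\beta,\qquad \mathrm{osc}(\rho)=\sup_{|t-x|\le\rho}|\epsilon^{(d)}(t)-\epsilon^{(d)}(x)|,\quad 0<\rho\le2. \tag{3.1}$$

Define the seminorm

$$\Omega(v)=\sup_{0<|t-x|\le1}|v(t)-v(x)|\,/\,|t-x|^{\beta/2}.$$

Then $E\,\Omega(\epsilon)<\infty$. For $d=0$ this follows by applying (3.1) at dyadic $\rho$ and summing, and for $d\ge1$ from the mean value theorem.

For $v\in C_c^\infty(\mathbb R)$ with Fourier transform $\hat v$, let $\|v\|^2=(2\pi)^{-2}\int|\hat v|^2/f$. There is a centered variable $Z(v)$, linear in $v$ and jointly Gaussian with $\epsilon$, which has variance $\|v\|^2$ and satisfies $E[Z(v)\epsilon(t)]=v(t)$. The Cameron–Martin formula states that, for bounded measurable $\Psi$,

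$$E\,\Psi(\epsilon+v)=E\big[\Psi(\epsilon)\exp\{Z(v)-\|v\|^2/2\}\big]. \tag{3.2}$$

The Cauchy–Schwarz inequality gives

$$\Big|\sum b_iv(t_i)\Big|\le\|v\|\ \mathrm{sd}\Big(\sum b_i\epsilon(t_i)\Big), \tag{3.3}$$

so that $|v(x)|+\Omega(v)\le C\|v\|$. A change of variable and (1.2) give

$$\|v((\cdot-y)/\rho)\|\le C_v\,\rho^{-H},\qquad 0<\rho\le1,\quad y\in\mathbb R. \tag{3.4}$$

**Lemma (3.1)** Let $N=1+\sup_i|G_i|$, where the $G_i$ are countably many centered variables jointly Gaussian with $\epsilon$, and suppose $EN\le C_1$. Let $k\le d$, and let each of $A_0,\dots,A_k$ be a nonempty set of points at least $\Delta$ apart. Then for $q\ge1$ and $b_0,\dots,b_k>0$,

$$E\big[N^q\,1\{\mathrm{dist}(\xi_j,A_j)\le N^qb_j,\ 0\le j\le k\}\big]\le C\,b_0\cdots b_k,$$

where $C$ may also depend on $q$ and $C_1$.

*Proof:* Write $G_i=v_i\cdot\xi+G_i^0$, with the family $(G_i^0)$ independent of $\xi$. Since $\xi$ is nonsingular, $|v_i|\le C\,\mathrm{sd}(G_i)\le C$. Hence $N^0=1+\sup|G_i^0|$ satisfies $|N-N^0|\le C|\xi|$ and has bounded mean. By Borell's inequality, each of its moments is bounded.

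Condition on $N^0$. On the shell $l\le|\xi|<l+1$ we have $N\le C(N^0+l)$, and the density of $\xi$ is at most $Ce^{-cl^2}$. The points of $[-l-1,l+1]$ within distance $b$ of $A_j$ have total length at most $C(l+1)b$. The shell therefore contributes at most

$$Ce^{-cl^2}(l+1)^{d+1}(N^0+l)^{q(k+2)}\,b_0\cdots b_k .$$

Take expectations and sum over $l=0,1,\dots$. ∎

Fix a smooth function $\eta$ with $0\le\eta\le1$, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Our bump is

$$u(t)=\delta\,\phi((t-x)/h),\qquad \phi(t)=t^p\eta(t),\qquad 0<\delta\le h\le h_0. \tag{3.5}$$

Here $h_0\le1/4$ is so small that $|u|\le\Delta/8$. Square brackets after a function will denote divided differences.

**Lemma (3.2)** For $0\le j\le d$ and distinct points $z_1,\dots,z_j,t$,

$$|u[z_1,\dots,z_j,t]|\le C\delta\Big/\prod_{i\le j}\max(h,|z_i-x|).$$

*Proof:* By scaling we may take $x=0$ and $h=\delta=1$. Call $z_i$ far if $|z_i|\ge2$, and write $\phi(t)=\tilde\phi(t)\prod_{\rm far}(t-z_i)$. The function $\tilde\phi$ is smooth and supported in $(-1,1)$, and its derivatives up to order $d$ are bounded by $C\prod_{\rm far}|z_i|^{-1}$. The divided difference of $\phi$ equals that of $\tilde\phi$ at $t$ and the remaining $z_i$. It is therefore bounded by the supremum of one of these derivatives. ∎

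Adding data cannot decrease a Hellinger distance. We may therefore enlarge the experiment in three ways.

(i) Add thresholds so that $\mathcal A$ is unbounded in both directions and every gap lies in $[\Delta,2\Delta]$.

(ii) Let $\mathcal D=\{2h,4h,8h,\dots\}\cap(0,1]$, and add the design points $x\pm D$ for $D\in\mathcal D$. These may lie outside $[0,1]$, since $u$ and $\epsilon$ are defined everywhere.

(iii) Reveal $\lambda_1=\epsilon(x)+\Delta U_1/8$ and $\lambda_2=\Omega(\epsilon)+2+U_2$. Here $U_1,U_2$ are independent of each other and of $\epsilon$, with density $K(y)=\frac{15}{16}(1-y^2)^2$ on $[-1,1]$.

The function $K$ is continuously differentiable on the line, and $\zeta_i=K'(U_i)/K(U_i)$ has finite variance.

Let the response be $\epsilon+\theta u$, with $0\le\theta\le1$. An outcome is $o=(\mathcal C,\lambda_1,\lambda_2)$, where $\mathcal C$ is the set of functions having the observed rounded record. With respect to counting measure times Lebesgue measure, its density is

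$$P_\theta(o)=E[\chi(\epsilon)\,1\{\epsilon+\theta u\in\mathcal C\}],\qquad \chi(\epsilon)=\frac8\Delta K\Big(\frac{8(\lambda_1-\epsilon(x))}\Delta\Big)K(\lambda_2-2-\Omega(\epsilon)).$$

The following quantities are functions of $o$. Let $a$ be a threshold nearest to $\lambda_1$, and let $\rho_0=\min\{1,(\Delta/(8\lambda_2))^{2/\beta}\}$. If $\chi(\epsilon)>0$, then $|\epsilon(t)-\lambda_1|\le\Delta/4$ for $|t-x|\le\rho_0$. Consequently

$$\mathrm{dist}\big(\epsilon(t)+\theta u(t),\ \mathcal A\setminus\{a\}\big)\ge\Delta/8\qquad(|t-x|\le\rho_0,\ 0\le\theta\le1). \tag{3.6}$$

A *crossing* is a pair of adjacent design points recorded on opposite sides of $a$. Let $\tau_1,\tau_2,\dots$ be the midpoints of the crossings, in order of distance from $x$.

Let $\rho$ be the largest member of $\mathcal D$ such that $\rho\le\rho_0$ and $(x-\rho,x+\rho)$ contains at most $d$ of the $\tau_i$. Let $k$ be the number it contains. For $i\le k$, let $D_i$ be the smallest member of $\mathcal D$ exceeding $|\tau_i-x|$. For $k<i\le d+1$, put $D_i=\rho$.

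If there is no such $\rho$, call $o$ *exceptional*, and put $k=0$ and $\rho=D_1=\dots=D_{d+1}=2h$. In all cases $D_1\le\dots\le D_{d+1}=\rho$, and we define

$$\Xi=\frac{\delta}{\rho^\beta D_1\cdots D_d},$$

with empty products equal to one. By (ii), every point $z$ between the two design points of the $i$th crossing satisfies

$$|z-x|\le D_i\le2\max(h,|z-x|)\qquad(i\le k). \tag{3.7}$$

Finally, for each $\rho\in\mathcal D$ and $0\le j\le d$, put

$$v_{\rho j}(t)=\rho^H\Big(\frac{t-x}\rho\Big)^j\eta\Big(\frac{t-x}\rho\Big),\qquad v_*(t)=h^H\phi\Big(\frac{t-x}h\Big),$$

$$N_\rho=1+\max_{0\le j\le d}\max\big\{|\xi_j|,\ \Omega(\epsilon),\ \rho^{-\beta}\mathrm{osc}(2\rho),\ |Z(v_{\rho j})|,\ |Z(v_*)|\big\}.$$

By (3.4), the norms $\|v_{\rho j}\|$ and $\|v_*\|$ are bounded. Together with (3.1), this shows that for each fixed $\rho$ the variable $N_\rho$ satisfies the hypothesis of Lemma (3.1), with $C_1$ free of $\rho$ and $h$.

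The next lemma constructs the wider function.

**Lemma (3.3)** For each outcome and each choice of sign $\pm$, there is $V\in C_c^\infty$ with

$$\|V\|\le C\,\Xi,\qquad |Z(V)|\le C\,\Xi N_\rho,$$

and with the following property. If $o$ is exceptional, $V=\pm u$. Otherwise $V\mp u$ vanishes outside $(x-\rho,x+\rho)$, is nonnegative at design points recorded above $a$, and is nonpositive at the other design points.

*Proof:* In the exceptional case $u=2^H\,\Xi\, v_*$, and the bounds follow.

Otherwise let $P$ be the polynomial of degree less than $k$ that interpolates $u$ at $\tau_1,\dots,\tau_k$, with $P=0$ if $k=0$. Let $Q$ be $\prod_{i\le k}(t-\tau_i)$ or its negative. Choose the sign so that, among the design points of $[x-\rho,x+\rho]$, $Q$ is positive at those recorded above $a$ and negative at the rest.

Newton's remainder formula, Lemma (3.2) and (3.7) give $|u-P|\le b|Q|$ with $b=C\delta/(D_1\cdots D_k)$. Put

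$$V(t)=\eta((t-x)/\rho)\,[\pm P(t)+bQ(t)].$$

The cutoff equals one on the support of $u$, since $\rho\ge2h$. Hence $V\mp u=\eta((t-x)/\rho)[bQ\mp(u-P)]$, which has the required signs.

Now $P(t)=\sum_{j<k}u[\tau_1,\dots,\tau_{j+1}]\prod_{i\le j}(t-\tau_i)$. By Lemma (3.2) again, the coefficients of $\pm P+bQ$ in powers of $(t-x)/\rho$ are bounded by

$$C\delta\prod_{i\le k}(\rho/D_i)=C\rho^H\,\Xi .$$

Thus $V$ is a linear combination of the $v_{\rho j}$ with coefficients bounded by $C\,\Xi$. ∎

**Lemma (3.4)** For each outcome, $P_\theta(o)$ is a Lipschitz function of $\theta$. At every $\theta\in(0,1)$ where it is differentiable,

$$|P_\theta'(o)|\le C\,\Xi\ E_\theta\big[N_\rho+|\zeta_1|+|\zeta_2|\ \big|\ o\big]\,P_\theta(o).$$

*Proof:* For $V\in C_c^\infty$ and real $s$, (3.2) gives

$$E[\chi(\epsilon)1\{\epsilon+\theta u+sV\in\mathcal C\}]=E\big[\chi(\epsilon-sV)\,e^{sZ(V)-s^2\|V\|^2/2}\,1\{\epsilon+\theta u\in\mathcal C\}\big]. \tag{3.8}$$

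Both $\chi$ and $|\chi(\epsilon-sV)-\chi(\epsilon)|/|s|$ are bounded. Taking $V=u$ proves the Lipschitz property.

Now take $V$ from Lemma (3.3). Let $s>0$ be so small that $\theta\pm s\in[0,1]$ and $s\sup|V\mp u|<\Delta/8$. Suppose that $\chi(\epsilon)>0$ and $\epsilon+(\theta\pm s)u\in\mathcal C$. Adding $s(V\mp u)$ moves no observation across $a$, by the sign property. It moves none across another threshold, by (3.6). In the exceptional case it changes nothing. Hence $\epsilon+\theta u+sV\in\mathcal C$, and $P_{\theta\pm s}(o)$ is at most the quantity in (3.8).

Since $K'$ vanishes wherever $K$ does, and $|V(x)|+\Omega(V)\le C\|V\|$,

$$\limsup_{s\downarrow0}\ |\chi(\epsilon-sV)-\chi(\epsilon)|/s\le C\|V\|\,(|\zeta_1|+|\zeta_2|)\,\chi(\epsilon).$$

Here $U_1,U_2$, and hence $\zeta_1,\zeta_2$, are expressed through $\epsilon$ and $o$. Subtract $P_\theta(o)$ from (3.8), divide by $s$, and let $s\downarrow0$. The difference quotients are dominated by an integrable variable, so

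$$\pm P'_\theta(o)\le E\big[\{|Z(V)|+C\|V\|(|\zeta_1|+|\zeta_2|)\}\,\chi(\epsilon)\,1\{\epsilon+\theta u\in\mathcal C\}\big].$$

The bounds of Lemma (3.3) complete the proof. ∎

The factor $\Xi$ is large when several crossings lie near $x$. This can happen only if the path is nearly flat there.

**Lemma (3.5)** Put $q=1+2H/\beta$, $c_0=\xi_0-a$, and $c_j=\xi_j$ for $j\ge1$. For each $\theta\in[0,1]$, almost surely,

$$|c_j|\le C\,(N_\rho^q+\Xi)\,\rho^\beta D_{j+1}\cdots D_d,\qquad 0\le j\le d. \tag{3.9}$$

*Proof:* Write $\epsilon-a=T+S$, where $T$ is the Taylor polynomial of degree $d$ at $x$. We shall choose distinct points $z_1,\dots,z_{d+1}$ with $|z_i-x|\le2D_i$, and show that $|T[z_1,\dots,z_{j+1}]|$ obeys the bound in (3.9). Almost surely, each crossing has a zero of $T+S+\theta u$ strictly between its two design points.

Suppose first that $2\rho\le\rho_0$. If $o$ is not exceptional, the maximality of $\rho$ gives at least $d+1$ crossings within $2\rho$ of $x$. Those after the $k$th lie at distance at least $\rho$. If $o$ is exceptional, there are at least $d+1$ crossings within $2h$ of $x$. In either case let $z_i$ be a zero in the $i$th crossing. Then $|z_i-x|\le2D_i$ and $D_i\le2\max(h,|z_i-x|)$.

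Within $2D_{j+1}$ of $x$, Taylor's theorem gives $|S^{(j)}|\le C\,\mathrm{osc}(2\rho)D_{j+1}^{d-j}$. Since $T=-S-\theta u$ at the $z_i$, Lemma (3.2) yields

$$|T[z_1,\dots,z_{j+1}]|\le C\,\mathrm{osc}(2\rho)D_{j+1}^{d-j}+\frac{C\delta}{D_1\cdots D_j}\le C(N_\rho+\Xi)\rho^\beta D_{j+1}\cdots D_d. \tag{3.10}$$

Suppose next that $2\rho>\rho_0$. Since $\lambda_2\le3N_\rho$, we have $1/\rho\le CN_\rho^{2/\beta}$. Take $z_1,\dots,z_k$ to be zeros as before, and choose the remaining points arbitrarily within $\rho$ of $x$. For $j<k$, (3.10) still applies. For $j\ge k$, use $|c_0|\le2\Delta$ to obtain

$$|T[z_1,\dots,z_{j+1}]|\le CN_\rho\le CN_\rho^q\rho^H\le CN_\rho^q\rho^\beta D_{j+1}\cdots D_d .$$

Finally, $T(t)=\sum_{l=0}^dT[z_1,\dots,z_{l+1}]\prod_{i\le l}(t-z_i)$. For $l\ge j$, the coefficient of $(t-x)^j$ in the $l$th product is bounded by $CD_{j+1}\cdots D_l$. Summing over $l$ gives (3.9). ∎

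We can now prove the main result of this section.

**Theorem (3.1)** Assume (1.2) with $H$ not an integer, and let $u$ be given by (3.5). For any finite design, let $Q_0$ and $Q_1$ be the laws of one subject's rounded record under $g=0$ and $g=u$. Then

$$\sum\big(\sqrt{Q_1}-\sqrt{Q_0}\big)^2\le C\delta^2I(h),\qquad I(h)=\begin{cases}h^{-H},&H<1,\\ h^{-1}\log(1/h),&H>1,\end{cases}$$

where the sum is over all records and $C$ does not depend on the design.

*Proof:* It suffices to bound $\int(\sqrt{P_1}-\sqrt{P_0})^2$. On $\{\Xi\le1\}$ we use

$$(\sqrt{P_1}-\sqrt{P_0})^2\le\tfrac14\int_0^1(P_\theta')^2/P_\theta\ d\theta,$$

with $0/0=0$. On $\{\Xi>1\}$ we use the bound $P_0+P_1$. By Lemma (3.4) and Jensen's inequality, the integral is at most

$$C\sup_\theta E_\theta\big[\Xi^2(N_\rho+|\zeta_1|+|\zeta_2|)^2\,1\{\Xi\le1\}\big]+2\sup_\theta{\Pr}_\theta(\Xi>1). \tag{3.11}$$

Fix values of $D_1,\dots,D_d,\rho$ for which $\Xi\le1$. By Lemma (3.5), they can occur only if

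$$\mathrm{dist}(\xi_0,\mathcal A)\le N_\rho^qb_0,\qquad|\xi_j|\le N_\rho^qb_j\quad(1\le j\le d),\qquad b_j=C\rho^\beta D_{j+1}\cdots D_d .$$

This event and $N_\rho$ are independent of $\zeta_1,\zeta_2$, and $q\ge2$. By Lemma (3.1), these values contribute to the first term of (3.11) at most

$$C\,\Xi^2\,b_0\cdots b_d\le C\delta^2\rho^{\beta(d-1)}\prod_{i=1}^dD_i^{\,i-2}.$$

We sum this expression with each variable ranging over $\mathcal D$.

- If $d=0$, the sum of $\rho^{-\beta}$ is $O(h^{-H})$.
- If $d=1$, the sum over $D_1$ is $O(1/h)$, and that over $\rho$ is $O(\log(1/h))$.
- If $d\ge2$, the sum over $D_1$ is $O(1/h)$, and that over $D_2$ is $O(\log(1/h))$. The other variables have positive exponents and so have bounded sums.

Thus the first term of (3.11) is at most $C\delta^2I(h)$.

The second term vanishes if $d=0$, because then $\Xi\le h(2h)^{-\beta}\le1$. If $d\ge1$ and $\Xi>1$, Lemma (3.5) gives

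$$\mathrm{dist}(\xi_0,\mathcal A)\le CN_\rho^q\delta,\qquad|\xi_1|\le CN_\rho^q\delta/h .$$

For each fixed $\rho$ this has probability at most $C\delta^2/h$, by Lemma (3.1). There are $O(\log(1/h))$ values of $\rho$. ∎

## 4. The Minimax MSE for Arbitrary Order $p$

We return to the original experiment and construct estimators that match Theorem (3.1). They use only one threshold $a\in\mathcal A$, which is now fixed. With $\Phi$ the standard normal distribution function, put

$$B_s(t)=1\{Y_s(t)>a\},\qquad \bar B(t)=\frac1m\sum_sB_s(t),\qquad\mu(t)=E\bar B(t)=\Phi\Big(\frac{g(t)-a}\sigma\Big).$$

We omit the subscript $s$ for a generic subject. The values of $\mu$ allowed by $|g|\le L$ form a compact subinterval of $(0,1)$. Let $F\in C^2[0,1]$ agree there with $a+\sigma\Phi^{-1}$, and set

$$\tilde g(t)=F(\bar B(t)),\qquad e(t)=\tilde g(t)-g(t).$$

Writing $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms, we have $\|e(t)\|_4\le Cm^{-1/2}$.

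Suppose that every subinterval of $[0,1]$ of length $C_0/n$ contains a design point. We use design points $t_1,t_2,\dots$ in $[x-h,x+h]$ and weights satisfying

$$\sum w_i=0,\qquad\sum|w_i|\le Ch^{-p},\qquad\sup_{g\in\mathcal G}\Big|\sum w_ig(t_i)-g^{(p)}(x)\Big|\le Ch^{r-p}. \tag{4.1}$$

Such weights exist when $2rC_0/n\le h\le h_0$. Choose $r$ design points in the window, at least $h/(2r)$ apart, and take the $p$th derivative at $x$ of the interpolating polynomial. Taylor's theorem then gives (4.1). When $nh^r\ge1$, one may instead use the GM weights with bandwidth $h/2$ and a smooth kernel whose moments of orders $1,\dots,r-p-1$ vanish.

**Theorem (4.1)** Assume (1.2) and (4.1), and let $\nu=\min(H,1)$. For $m^{-1/2}\le h\le h_0$ and $g\in\mathcal G$,

$$E\Big[\sum w_i\tilde g(t_i)-g^{(p)}(x)\Big]^2\le C\big(h^{2(r-p)}+h^{\nu-2p}/m\big).$$

*Proof:* Let $|t-x|\le h$ and $N=1+|\epsilon(t)-\epsilon(x)|/h^\nu$. If $B(t)\ne B(x)$, then $|Y(x)-a|\le|Y(t)-Y(x)|\le CNh^\nu$. By Lemma (3.1), this has probability at most $Ch^\nu$.

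Also $e(t)=F'(\mu(t))[\bar B(t)-\mu(t)]$ up to an error of $L^2$ norm $O(1/m)$, and $F'\circ\mu$ is Lipschitz. Therefore

$$\|e(t)-e(x)\|_2\le C(h^{\nu/2}m^{-1/2}+hm^{-1/2}+m^{-1})\le Ch^{\nu/2}m^{-1/2}.$$

Since $\sum w_ie(t_i)=\sum w_i[e(t_i)-e(x)]$, the result follows from (4.1). ∎

This suffices for $H<1$. Now let $H>1$, and put $\alpha=\min(H,2)-1$. We cannot see the slope at which a subject crosses $a$. However, a subject who crosses near $x$ and is below $a$ at a short distance on *both* sides must have a small slope. We shall give such subjects extra weight.

Let $t_0$ be a design point in $[x-h,x+h]$. Put $\ell_j=2^{-j-2}\min(x,1-x)$ for $j=1,\dots,J$, where $J$ is the largest integer with $\ell_J\ge h^{1/(12H+8)}$. For $C_0/n\le h\le h_0$, we have $J\ge c\log(1/h)$ and $\ell_J\ge8h$. Choose design points $y_j^-<t_0<y_j^+$ whose distances from $t_0$ lie in $[\ell_j,2\ell_j]$. For $i\ge0$ and $b\in\mathbb R^3$, define

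$$\mathcal E_j=\{Y(y_j^-)\le a,\ Y(y_j^+)\le a\},\qquad G_{ij}=\big(g(t_i),\,g(y_j^-),\,g(y_j^+)\big),$$

$$\pi_{ij}(b)=\Pr\{\epsilon(t_i)+b_1>a,\ \ \epsilon(y_j^-)+b_2\le a,\ \ \epsilon(y_j^+)+b_3\le a\}.$$

Thus $\pi_{ij}(G_{ij})=E[B(t_i)1_{\mathcal E_j}]$. Let $\kappa_j=\partial_1\pi_{0j}(G_{0j})$.

**Lemma (4.1)** Let $H>1$. There is a constant $c_*>0$ such that, uniformly in $i$, $j$ and $g\in\mathcal G$,

(a) $\Pr\{\mathcal E_j,\ B(t_i)\ne B(t_0)\}\le Ch\ell_j^{2\alpha}$;

(b) $c_*\ell_j^\alpha\le\kappa_j\le C$;

(c) the second derivatives of $\pi_{ij}$ are bounded by $C\ell_j^{-3H}$, and $|\nabla\pi_{ij}(G_{ij})-\nabla\pi_{0j}(G_{0j})|\le Ch\ell_j^{-3H}$.

*Proof:* Drop the index $j$, and put

$$W=\sup_{|t-x|\le3\ell}|Y'(t)-Y'(x)|,\qquad N=1+\ell^{-\alpha}\sup_{|t-x|\le3\ell}|\epsilon'(t)-\epsilon'(x)|.$$

Since $|g''|\le L$, we have $W\le CN\ell^\alpha$. Moreover $EN\le C$. This follows from (3.1) if $H<2$, and from the integrability of $\sup_{[0,1]}|\epsilon''|$ if $H>2$.

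For (a), the event implies $Y(z)=a$ for some $z$ with $|z-x|\le h$. Then $Y'$ is nonnegative somewhere in $(y^-,z)$ and nonpositive somewhere in $(z,y^+)$. Hence $|Y'(x)|\le W$ and $|Y(x)-a|\le2hW$. Apply Lemma (3.1) with $A_0=\{a-g(x)\}$ and $A_1=\{-g'(x)\}$.

For (b), $\kappa$ is the density of $Y(t_0)$ at $a$, multiplied by $\Pr\{\mathcal E\mid Y(t_0)=a\}$. This gives the upper bound. For the lower bound, put $s_\pm=|y^\pm-t_0|$ and

$$T_0=Y(t_0),\qquad T_1=Y[y^-,y^+],\qquad T_2=\ell^{1-\alpha}\,Y[y^-,t_0,y^+].$$

These have bounded second moments, since $|T_1|\le|Y'(x)|+W$ and $|T_2|\le\ell^{-\alpha}W$.

To bound their covariance matrix from below, evaluate the same three linear functionals at

$$\eta(t-t_0),\qquad(t-t_0)\,\eta(t-t_0),\qquad\ell^{\alpha-1}(t-t_0)^2\,\eta((t-t_0)/\lambda),$$

where $\lambda=4\ell$ if $H<2$ and $\lambda=1$ if $H>2$. The results are $(1,0,0)$, $(0,1,0)$ and $(0,O(1),1)$. The three functions have bounded norms by (3.4). So (3.3) shows that the eigenvalues of the covariance matrix are at least $c$. The density of $(T_0,T_1,T_2)$ is therefore at least $c$ on $\{a\}\times[-1,1]\times[-2,-1]$.

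When $T_0=a$,

$$Y(y^\pm)-a=s_\pm\big(\pm T_1+s_\mp\ell^{\alpha-1}T_2\big).$$

Both values are nonpositive if $|T_1|\le\ell^\alpha$ and $-2\le T_2\le-1$. Integrating the density over this rectangle proves (b).

For (c), the points $t_i,y^-,y^+$ are at least $3\ell/4$ apart. Apply (3.3) and (3.4) to copies of $\eta$ of scale $\ell/2$ centered at these points. This shows that the covariance matrix of the three errors has eigenvalues at least $c\ell^{2H}$. Derivatives of order $k\le3$ of such a normal density, with respect to its mean, have $L^1$ norm at most $C\ell^{-kH}$. This proves the first assertion.

A derivative of a normal density with respect to a covariance entry is a constant multiple of a second derivative with respect to the mean. The means and covariance matrices for the indices $i$ and $0$ differ by $O(h)$, because $g$ and $\gamma$ are Lipschitz. The eigenvalue bound holds along the segment joining them, and integration along this segment proves the second assertion. ∎

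Let $\hat\pi_{ij}$ be the proportion of subjects for whom $B(t_i)=1$ and $\mathcal E_j$ occurs. Let $\tilde G_{ij}$ be $G_{ij}$ with $\tilde g$ in place of $g$, and put $\tilde\kappa_j=\max\{\partial_1\pi_{0j}(\tilde G_{0j}),\,c_*\ell_j^\alpha\}$. The corrected estimator is

$$T^*=\sum_iw_i\tilde g(t_i)+\frac1J\sum_{j=1}^J\frac1{\tilde\kappa_j}\sum_iw_i\big[\hat\pi_{ij}-\pi_{ij}(\tilde G_{ij})\big]. \tag{4.2}$$

**Theorem (4.2)** Assume (1.2) with non-integer $H>1$, and assume (4.1). For $\max(m^{-1/2},C_0/n)\le h\le h_0$ and $g\in\mathcal G$,

$$E[T^*-g^{(p)}(x)]^2\le C\Big(h^{2(r-p)}+\frac{h^{1-2p}}{m\log(1/h)}\Big).$$

*Proof:* By Lemma (4.1)(c) and Taylor's theorem,

$$\pi_{ij}(\tilde G_{ij})-\pi_{ij}(G_{ij})=\nabla\pi_{0j}(G_{0j})\cdot\big(e(t_i),e(y_j^-),e(y_j^+)\big)+r_{ij},$$

where $\|r_{ij}\|_2\le C\ell_j^{-3H}(hm^{-1/2}+m^{-1})$. Multiply by $w_i$ and sum over $i$. The terms in $e(y_j^\pm)$ vanish because $\sum w_i=0$. With

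$$M_0=\sum_iw_ie(t_i),\qquad M_j=\sum_iw_i[\hat\pi_{ij}-\pi_{ij}(G_{ij})],$$

we obtain

$$T^*-\sum_iw_ig(t_i)=\frac1J\sum_j\frac{M_j}{\kappa_j}+\frac1J\sum_j\Big\{\Big(\frac1{\tilde\kappa_j}-\frac1{\kappa_j}\Big)(M_j-\kappa_jM_0)-\frac1{\tilde\kappa_j}\sum_iw_ir_{ij}\Big\}. \tag{4.3}$$

Both $\kappa_j$ and $\tilde\kappa_j$ are at least $c_*\ell_j$. Hence

$$\|\tilde\kappa_j^{-1}-\kappa_j^{-1}\|_4\le C\ell_j^{-3H-2}m^{-1/2},\qquad\|M_j-\kappa_jM_0\|_4\le Ch^{-p}m^{-1/2}.$$

Now $m^{-1/2}\le h$ and $\ell_j^{-3H-2}\le h^{-1/4}$. The second average in (4.3) therefore has $L^2$ norm at most $Ch^{3/4-p}m^{-1/2}$. Its square is within the asserted bound.

The first average is the centered mean of $m$ independent copies of

$$\sum_iw_i[B(t_i)-B(t_0)]\,S,\qquad S=\frac1J\sum_j\frac{1_{\mathcal E_j}}{\kappa_j}.$$

By parts (a) and (b) of Lemma (4.1),

$$E\big\{[B(t_i)-B(t_0)]^2S^2\big\}\le\frac{Ch}{J^2}\sum_{j,k}\frac{\min(\ell_j,\ell_k)^{2\alpha}}{(\ell_j\ell_k)^\alpha}=\frac{Ch}{J^2}\sum_{j,k}2^{-\alpha|j-k|}\le\frac{Ch}J .$$

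Minkowski's inequality bounds the variance of the first average by $Ch^{1-2p}/(mJ)$. The last condition in (4.1) completes the proof. ∎

We now combine the upper and lower bounds, listing the assumptions in full.

**Theorem (4.3)** Consider estimation of $g^{(p)}(x)$, $0<x<1$, from rounded data in model (1.1). Assume that

(A1) the errors are independent, centered, stationary Gaussian processes with a common known covariance;

(A2) their spectral density satisfies (1.2), with $H>0$ not an integer;

(B1) $g\in\mathcal G$ and $1\le p<r$;

(C1) the threshold set is fixed, known and nonempty, with gaps at least $\Delta>0$.

Let $\psi_m$ be given by (1.3). Then the following hold for all sufficiently large $m$.

(a) For every $n$ and every design, $R_{mn}\ge c\,\psi_m$.

(b) If every subinterval of $[0,1]$ of length $C_0/n$ contains a design point, and $n$ is sufficiently large, then $R_{mn}\le C(\psi_m+n^{-2(r-p)})$.

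(c) If $x_i=i/n$, then also $R_{mn}\ge c\,(\psi_m+n^{-2(r-p)})$.

*Proof:* For (a), take $h=h_m$ and $\delta=c_1h^r$ in (3.5). For small $c_1$ we have $\delta\le h$ and $u\in\mathcal G$. Also $h_m^{2r}I(h_m)\le C/m$.

Squared Hellinger distance is subadditive over independent subjects. By Theorem (3.1), its value for the full samples under $g=0$ and $g=u$ is at most $Cc_1^2$. For small $c_1$, their total variation distance is then at most $1/2$. Le Cam's inequality gives

$$R_{mn}\ge u^{(p)}(x)^2/16=(c_1\,p!)^2\,\psi_m/16 .$$

For (b), take $h=\max(h_m,2rC_0/n)$. Apply Theorem (4.1) if $H<1$ and Theorem (4.2) if $H>1$. In both, the variance term decreases in $h$ and has order $\psi_m$ at $h=h_m$.

For (c), consider $c_1n^{-r}\sin(2\pi nt)$ and $c_1n^{-r}[1-\cos(2\pi nt)]$. For small $c_1$ both belong to $\mathcal G$. They vanish on the design, so neither can be distinguished from $g=0$. At least one has $p$th derivative at $x$ of absolute value at least $cn^{p-r}$. Thus $R_{mn}\ge cn^{-2(r-p)}$, and we combine this with (a). ∎

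It remains to ask whether different linear weights could also produce the logarithm. For binary responses the regression function is $\mu$, and a kernel estimator applied to them estimates $\mu^{(p)}(x)$. We make the comparison for that target.

**Theorem (4.4)** Assume (A1), (A2) and (B1), with $H>1$ and $\mathcal A=\{0\}$. Let $m$ be sufficiently large.

(a) For every design, every estimator $T=b_0+\sum_ib_i\bar B(x_i)$ with nonrandom coefficients satisfies

$$\sup_{g\in\mathcal G}E[T-\mu^{(p)}(x)]^2\ge c\,m^{-2(r-p)/(2r-1)}.$$

(b) If $x_i=i/n$ and $m/n=O(1)$, some nonlinear estimator of $\mu^{(p)}(x)$ has maximum MSE at most $C(m\log m)^{-2(r-p)/(2r-1)}$.

*Proof:* At $g=0$, the arcsine law gives

$$\mathrm{cov}(B(t),B(t'))=\frac1{2\pi}\arcsin\gamma(t-t')=\sum_{k\ \rm odd}a_k\gamma(t-t')^k,\qquad a_k\ge ck^{-3/2}.$$

The function $\gamma^k$ is the characteristic function of $f_k$, the $k$-fold convolution of $f/\sigma^2$. The density $f/\sigma^2$ is bounded and symmetric, and it has finite variance because $H>1$. By the local limit theorem (Petrov, 1975, Ch. VII), $\sqrt k\,f_k(\sqrt k\,\cdot)$ converges uniformly to a normal density.

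Hence there is $k_0$ such that $f_k(\omega)\ge ck^{-1/2}$ whenever $k\ge\max(k_0,\omega^2)$. Summing gives $\sum a_kf_k(\omega)\ge c/(1+\omega^2)$, and therefore

$$m\,\mathrm{Var}_0\,T\ge c\int\Big|\sum_jb_je^{i\omega x_j}\Big|^2\frac{d\omega}{1+\omega^2}.$$

Take $u\in\mathcal G$ as in (3.5), with $h=m^{-1/(2r-1)}$ and $\delta=c_1h^r$. Put $v=\Phi(u/\sigma)-\frac12$. Fourier inversion and the Cauchy–Schwarz inequality give

$$(E_uT-E_0T)^2=\Big(\sum_jb_jv(x_j)\Big)^2\le Cm\,\mathrm{Var}_0T\int(v^2+v'^2)\le C\,\mathrm{Var}_0T .$$

The targets under $g=u$ and $g=0$ differ by $v^{(p)}(x)=\Phi'(0)u^{(p)}(x)/\sigma\ge ch^{r-p}$. This difference is at most $|E_uT-E_0T|$ plus the two absolute biases. Each of the three terms is at most a constant times the root maximum MSE, which proves (a).

For (b), $\mu^{(p)}(x)$ is a smooth function of $(g(x),\dots,g^{(p)}(x))$, and so is Lipschitz on $[-L,L]^{p+1}$. Estimate $g(x)$ by $\tilde g$ at the nearest design point, with MSE $O(1/m)$. Estimate the derivatives as in Theorem (4.3)(b). Truncate all the estimates to $[-L,L]$ and substitute. ∎

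## 5. Explicit Results for Orders $p=1$ and $p=2$

We now take $r=p+2$, as Holiday and Hart did. Table 1 compares the rates given by their expansions for unrounded data with the minimax rates for rounded data.

**Table 1.** Order of the MSE for Gaussian errors and sufficiently dense designs

| $\gamma(t)$ | $H$ | $p=1$, unrounded | $p=1$, rounded | $p=2$, unrounded | $p=2$, rounded |
|---|---|---|---|---|---|
| $e^{-\lvert t\rvert}$ | $1/2$ | $m^{-4/5}$ | $m^{-8/11}$ | $m^{-4/7}$ | $m^{-8/15}$ |
| $(1+\lvert t\rvert)e^{-\lvert t\rvert}$ | $3/2$ | $m^{-1}$ | $(m\log m)^{-4/5}$ | $m^{-4/5}$ | $(m\log m)^{-4/7}$ |
| $(1+\lvert t\rvert+t^2/3)e^{-\lvert t\rvert}$ | $5/2$ | $m^{-1}$ | $(m\log m)^{-4/5}$ | $m^{-1}$ | $(m\log m)^{-4/7}$ |

In every case rounding costs a power of $m$. For the two smooth correlations, Theorem (4.1) gives only $m^{-4/5}$ and $m^{-4/7}$, which are the unrounded rates for a peaked correlation. Estimator (4.2) improves these by the factors $(\log m)^{4/5}$ and $(\log m)^{4/7}$. Theorem (4.3) shows that no further improvement in rate is possible.

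For equally spaced designs, the rounded rates are attained if and only if $nh_m$ stays bounded away from zero. For $p=1$, this requires $n$ of order at least $m^{2/11}$ in the Ornstein–Uhlenbeck case and $(m\log m)^{1/5}$ in the smooth cases. For $p=2$, the orders are $m^{2/15}$ and $(m\log m)^{1/7}$. Measuring different subjects at different times cannot improve on $\psi_m$, because Theorem (3.1) applies to each subject separately.

The loss depends on the absence of independent measurement error in (1.1), as the familiar device of dithering shows (Gray and Stockham, 1993). Suppose that an independent uniform variable on $[-\Delta/2,\Delta/2]$ is added to each response before ordinary rounding. Given the curves, the recorded values are then independent and unbiased, with variances at most $\Delta^2/4$. The MSE of the GM estimator exceeds its unrounded value by at most

$$\Delta^2\sum w_i^2/(4m)=O\big(1/(mnh^{2p+1})\big).$$

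For large enough $n$, the unrounded rates in Table 1 return. Adding noise before rounding thus improves the minimax rate by a power of $m$.

The results have three limitations. First, the thresholds are fixed, and we have not determined how the constants behave as $\Delta\to0$. Second, the proofs do not cover integer $H$, or correlations such as $\exp(-t^2)$ whose spectral densities decay faster than every power. Third, the estimator of Theorem (4.1) needs $\sigma$, and estimator (4.2) also needs $\gamma$. The lower bounds hold whether or not these are known.
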